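# Excitatory Trees of Bounded Threshold Units Lose Linear Capacity at Output Noise $(6\ln\ln N)^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Rubin, Abbott and Sompolinsky found that a threshold neuron with $N$ synapses needs strong, balanced excitation and inhibition to classify order $N$ random patterns under output noise of order one. Without balance, it tolerates noise only of order $N^{-1/2}$. We determine how far dendritic thresholds can improve on this. The neuron is a freely wired tree with at most $N$ synapses and $N$ threshold units. Each unit has bounded total input weight and independent Gaussian output noise of size $\sigma$. The task is to classify dense random binary patterns with a fixed mean error rate. At fixed small noise, purely excitatory trees have capacity $N^{1-c(\sigma)}$, where $c(\sigma)=\exp[-(1+o(1))/(6\sigma^2)]$ as $\sigma\to0$. We prove both a bound for all trees and a matching construction. Linear capacity is lost at $\sigma=(1+o(1))(6\ln\ln N)^{-1/2}$. In this model, dendrites can replace almost all of the robustness that balance provides, but at fixed noise no tree with bounded excitation and inhibition has linear capacity.

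## Introduction

Rubin, Abbott and Sompolinsky [1] distinguished input noise, which scales with the synaptic weights, from output noise, which does not. Their replica analysis showed that an unbalanced neuron storing $P=\alpha N$ patterns has an output margin of order $N^{-1/2}$, whereas a balanced neuron can have a margin of order one. Purely excitatory neurons with dense inputs are always unbalanced. Sparse input is one known way to increase their margin [1,2].

This analysis assumes that a neuron applies a single threshold. Active dendrites apply many, and each can amplify a weak signal without a large input current. Each also introduces output noise of its own. We ask whether balance is still required when both effects are included and the tree can be designed freely.

Earlier results do not decide this question. Dendritic nonlinearities and the choice of wiring increase noise-free capacity [3,4], and two-layer neurons with sign-constrained weights have been analyzed in [5]. The interaction of dendritic depth with input noise has recently been studied numerically [6]. For arbitrary depth, counting arguments bound capacity by $O(N\ln N)$ regardless of noise [7], and bounds based on weight norms deteriorate exponentially with depth [8].

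The closest mathematical work concerns noisy Boolean formulas. Von Neumann's majority construction makes them reliable at a polynomial cost in size [9]. Pippenger [10] and Evans and Schulman [11] showed that signal decay forces an overhead for formulas of bounded fan-in that depend on many variables. Here the fan-in is unbounded, and $O(\ln P)$ variables suffice to distinguish the patterns. Moreover, when gate outputs can be reused, almost all Boolean functions need only constant redundancy [12].

We show that a tree must pay a polynomial price for memorization, and we determine its exponent to leading exponential order in the noise.

## Results

The model is a rooted tree with at most $N$ leaves, called synapses, and at most $N$ other nodes, called units. Each synapse carries the activity of one of $N$ binary afferents. An afferent may make several synapses. A unit $v$ with inputs $s_j$ has output

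$$
s_v=\mathbf 1\Big[\sum_j w_js_j+\sigma Z_v\ge 1\Big],\tag{1}
$$

where the $Z_v$ are independent standard Gaussians, drawn anew on each trial. Rest is at $0$ and threshold at $1$. The root gives the neuron's response. A tree with one unit is the model of [1].

Couplings between units are non-negative, and synapses may be excitatory or inhibitory. In a **$(B,I)$-tree**, each unit has total inhibitory weight at most $I$ and total excitatory weight, including couplings, at most $B(1+I)$. Bounded $B$ and $I$ correspond to the unbalanced regime of [1]. The balanced neuron has $I$ of order $\sqrt N$. Shape, depth, wiring and weights may all depend on the task.

A task consists of $P$ patterns with independent fair binary labels. The **error** of a tree is its probability of a wrong response, averaged over the patterns. Fix $\eta\in(0,1/2)$. The **capacity** $P_{\mathrm c}$ is the largest $P$ such that, with probability at least $1/2$, some tree has error at most $\eta$ on $P$ independent uniform patterns in $\{0,1\}^N$. Throughout,

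$$
\rho=\exp\!\Big(-\frac1{6\sigma^2}\Big).\tag{2}
$$

### Unbalanced trees have sublinear capacity

The first result needs no assumption on the input statistics.

**Theorem 1.** *For each $B\ge1$ there are positive constants $c_0,C,N_0$ with the following property. Let $N\ge N_0$, $I\ge0$ and $\tilde\sigma=\sigma/(1+I)\in(0,1]$, and put*

$$
c=c_0\,\tilde\sigma^3\exp\!\Big(-\frac1{6\tilde\sigma^2}\Big).
$$

*For any $P$ binary patterns, with probability at least $1-2/N$ over the labels, every $(B,I)$-tree has error at least*

$$
\frac12-C\sqrt{\frac{N^{1-c}\ln(NP)}{P}}-\frac2N.\tag{3}
$$

Thus, for fixed $B$, $I$ and $\sigma\le 1$, every tree performs asymptotically at chance at any positive load $P/N$.

### Purely excitatory trees attain the exponent

**Theorem 2.** *For each $\eta\in(0,1/2)$ and $\delta\in(0,1)$ there are $\sigma_0>0$ and $N_0$ with the following property. Let $0<\sigma\le\sigma_0$, $N\ge N_0$ and*

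$$
P\le N^{1-\rho^{1-\delta}}(\ln N)^{1-\delta}.\tag{4}
$$

*For $P$ independent uniform patterns, with probability at least $1/2$, some purely excitatory tree has error at most $\eta$. It has at most $N/2$ nodes, and each unit has at most three inputs, of total weight at most $4$.*

The two theorems apply uniformly as the noise decreases, so they locate the transition to linear capacity.

**Corollary 3.** *Fix $B\ge4$ and $\eta\in(0,1/2)$.*

*(a) Let $I=0$ and $\delta\in(0,1)$. For every sufficiently small fixed $\sigma$, all limit points of $1-\ln P_{\mathrm c}/\ln N$ lie in $[\rho^{1+\delta},\rho^{1-\delta}]$.*

*(b) Let $I=0$ and $\sigma=a/\sqrt{6\ln\ln N}$, with $a>0$ fixed. If $a<1$, then $P_{\mathrm c}=N(\ln N)^{1-o(1)}$. If $a>1$, then $P_{\mathrm c}/N\to0$.*

*(c) At fixed $\sigma\in(0,1]$, capacity at least $\alpha N$, with $\alpha>0$ fixed, requires*

$$
1+I\ge(1-o(1))\,\sigma\sqrt{6\ln\ln N}.
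$$

*If a tonically active inhibitory afferent is available, then $1+I=a\sigma\sqrt{6\ln\ln N}$ suffices for any fixed $a>1$ and large $N$.*

### Origin of the constant

The following calculation motivates both proofs. Consider a coupling of weight $u\in[1,2]$. Whatever the other inputs to the unit, one of the two potentials that it produces lies within $u/2$ of threshold, or both lie on the same side. It therefore corrupts a signal with probability at least about $e^{-u^2/(8\sigma^2)}$.

Stronger couplings transmit better, but an excitatory tree must also block signals. Otherwise spontaneous events in its many branches keep the root active. Even when all other inputs are silent, the coupling blocks a signal with probability only about $e^{-(u-1)^2/(2\sigma^2)}$. The least corruption per blocked signal is set by

$$
\max_u\Big[\frac{u^2}{4}-(u-1)^2\Big]=\frac13,\qquad\text{attained at }u=\frac43,\tag{5}
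$$

and is about $\rho$. Our construction attains this with long chains of units, each of which rarely blocks. A single symmetric AND unit has error about $\rho^{1/3}$.

## Discussion

The necessity of balance found in [1] survives in a weak form. At fixed output noise, bounded excitation and inhibition cannot support linear capacity in any tree of the form (1). Quantitatively, the change is large. The tolerable noise without inhibition rises from order $N^{-1/2}$ to $(6\ln\ln N)^{-1/2}$, and this constant cannot be improved.

The construction shows what the model permits asymptotically. It uses deep trees, repeated contacts and task-dependent wiring, and its constants are large. It does not show that cortical dendrites approach the limit. The extra logarithm in Corollary 3(b) comes from the choice of presynaptic partners, a source of capacity identified by Poirazi and Mel [3].

Two further differences from [1] should be kept in mind. We measure mean error under noise, so a small fraction of patterns may be misclassified consistently. Also, the weights in the sufficiency part of Corollary 3(c) grow as $\sqrt{\ln\ln N}$. Those in Theorem 2 obey an order-one norm bound at every unit.

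## Methods

**Capacity bound.** We represent a noisy unit as a random deterministic gate that usually reads few inputs. This is in the spirit of Kalikow decompositions [13,14], and its sampling step is a standard Bernoulli-factory device [15]. We then rearrange the gates so that each input is either able to force a response or likely enough to be ignored. The resulting random formula shrinks to expected size $O(N^{1-c})$, and small formulas cannot fit random labels.

**Construction.** We route each pattern to a few small subtrees. Closed branches are blocked near the point where they leave an open path, so most of their noise never reaches the root. Majority restoration [9] is then needed only rarely.

**Gaussian tails.** Write $H(z)=\Pr(Z>z)$. For $z\ge0$ we use the standard bounds

$$
\frac{e^{-z^2/2}}{\sqrt{2\pi}(1+z)}\le H(z)\le\frac12e^{-z^2/2},
\qquad H(2z)\le e^{-3z^2/2}H(z).\tag{6}
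$$

Complete proofs are in the Supplementary Information.

## References

1. R. Rubin, L. F. Abbott, H. Sompolinsky (2017). Balanced excitation and inhibition are required for high-capacity, noise-robust neuronal selectivity. arXiv:1705.01502.
2. N. Brunel, V. Hakim, P. Isope, J.-P. Nadal, B. Barbour (2004). Optimal information storage and the distribution of synaptic weights: perceptron versus Purkinje cell. *Neuron* 43.
3. P. Poirazi, B. W. Mel (2001). Impact of active dendrites and structural plasticity on the memory capacity of neural tissue. *Neuron* 29.
4. J. A. Zavatone-Veth, C. Pehlevan (2020). Activation function dependence of the storage capacity of treelike neural networks. arXiv:2007.11136.
5. C. Lauditi et al. (2025). Impact of dendritic nonlinearities on the computational capabilities of neurons. *PRX Life* 3, 033003.
6. H. Safaai et al. (2026). Trainable sparse dendritic networks reveal regime-dependent roles for shunting inhibition and morphology. arXiv:2611.17434.
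7. E. B. Baum, D. Haussler (1989). What size net gives valid generalization? *Neural Comput.* 1.
8. P. L. Bartlett (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory* 44.
9. J. von Neumann (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*.
10. N. Pippenger (1988). Reliable computation by formulas in the presence of noise. *IEEE Trans. Inf. Theory* 34.
11. W. S. Evans, L. J. Schulman (1999). Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory* 45.
12. N. Pippenger (1985). On networks of noisy gates. *Proc. 26th FOCS*.
13. S. Kalikow (1990). Random Markov processes and uniform martingales. *Israel J. Math.* 71.
14. A. Galves, E. Löcherbach (2013). Infinite systems of interacting chains with memory of variable length. *J. Stat. Phys.* 151.
15. Ş. Nacu, Y. Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

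# Supplementary Information

## 1. Proof of the capacity bound

In this section, $C$ denotes constants that depend only on $B$.

### 1.1 Removing inhibition

Write each inhibitory term as $-wx=w(1-x)-w$. If a unit has total inhibitory weight $I_v$, give it an additional leaf with constant value $1$ and weight $I-I_v$. Its weights are now non-negative, with total at most $B(1+I)+I$, and its threshold is $1+I$. Divide by $1+I$.

After replacing $B+1$ by $B$ and $\tilde\sigma$ by $\sigma$, it suffices to treat non-negative weights of total at most $B$, with $B\ge2$ and $\sigma\le1$. There are at most $2N$ leaves, each carrying $x_i$, $1-x_i$ or a constant.

### 1.2 A unit as a random gate

Put $K=\lceil2B\rceil+2$ and

$$
r=\frac{\sigma\rho}{24K},\qquad
\varepsilon=H(B/\sigma),\qquad
m_0=\Big\lceil\Big(\frac B{\sigma\varepsilon}\Big)^2\Big\rceil,\qquad
m_k=4^km_0.
$$

**Lemma S1.** *Each unit can be represented by a random Boolean gate, drawn independently of its inputs, with the firing probabilities given by (1). The gate depends only on a designated set of read inputs. Some read inputs are designated as forcing: if one of them equals $1$, so does the output. Moreover:*

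1. *For each input, $\Pr(\text{unread})\ge r\Pr(\text{not forcing})$.*
2. *The gate is identically $1$ with probability at least $H(1/\sigma)/(2K)$.*
3. *The number $n$ of read inputs satisfies $\mathbb E\,n^{1/4}\le4m_0^{1/4}$.*

**Proof.** *Sampling.* Put $p=B^{-1}\sum_jw_js_j$. The firing probability is $F(p)=H((1-Bp)/\sigma)$, whose Lipschitz constant is at most $B/\sigma$.

Sample inputs independently, choosing $j$ with probability $w_j/B$ and a silent dummy with the remaining probability. Let $p_m$ be the active fraction among the first $m$ samples. For $k\ge1$ define

$$
d_k(p_{m_k})=F(p_{m_k})-\mathbb E\big[F(p_{m_{k-1}})\mid p_{m_k}\big].
$$

The conditional law is a rescaled hypergeometric law and does not depend on $p$. Its mean is $p_{m_k}$ and its variance is at most $1/(4m_{k-1})$. Hence $d_k$ is a fixed function with $|d_k|\le\varepsilon2^{-k}$. Since $\mathbb EF(p_m)\to F(p)$, telescoping gives

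$$
F(p)=\big(\mathbb EF(p_{m_0})-\varepsilon\big)+\sum_{k\ge1}\big(\varepsilon2^{-k}+\mathbb E\,d_k(p_{m_k})\big).\tag{S.1}
$$

Let $\tilde w_j$ be $B/m_0$ times the multiplicity of input $j$ among the first $m_0$ samples. Put $h=\sum_j\tilde w_js_j=Bp_{m_0}$. Independently draw $t=|\sigma Z|$.

If $t>B$, which has probability $2\varepsilon$, choose $k\ge1$ with probability $2^{-k}$ and choose $U$ uniformly in $[-1,1]$. Use the gate

$$
\mathbf 1\big[d_k(p_{m_k})\ge\varepsilon2^{-k}U\big],\tag{S.2}
$$

which reads the first $m_k$ samples. This case contributes exactly the sum in (S.1).

If $t\le B$, consider

$$
f_-=\mathbf 1[h\ge1-t],\qquad f_+=\mathbf 1[h\ge1+t].
$$

A fair choice between them contributes the first term of (S.1). Indeed, averaging $(f_-+f_+)/2$ over all $t$ gives $F(p_{m_0})$, and $(f_-+f_+)/2=1/2$ whenever $t>B$.

*Rearrangement.* We modify the case $t\le B$ without changing its average. Put each input with $\tilde w_j>1$ in its own group. Pack the other sampled inputs into groups of weight at most $1$, merging until at most one group has weight at most $1/2$. There are at most $K-1$ groups.

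Select each group with probability $1/K$, and select no group with the remaining probability. If the selected group has weight $u<2t$, let $g$ be the contribution to $h$ from outside it, and put

$$
e=\mathbf 1[g\ge1-u/2],\qquad e'=f_-+f_+-e.
$$

Since $g\le h\le g+u$, we have $f_+\le e\le f_-$. Thus $e'$ is Boolean and also lies between $f_+$ and $f_-$. In this case choose fairly between $e$ and $e'$. In all other cases choose fairly between $f_-$ and $f_+$.

The gate $e$ reads the sampled inputs outside the selected group. The other three read all of the first $m_0$ samples. All four dominate $f_+$. We may therefore call an input forcing if it is read and $\tilde w_j\ge1+t$.

*Verification.* Fix $j$, condition on the first $m_0$ samples, and put $u=\max(\tilde w_j,1)\le B$. Input $j$ is either absent from these samples or in a group of weight at most $u$. By (6), $\Pr(t>B)\le\frac12\Pr(t>B/2)$. Consequently

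$$
\Pr(j\text{ unread})\ge\frac{\Pr(u/2<t\le B)}{2K}\ge\frac{\Pr(t>u/2)}{4K},
$$

while

$$
\Pr(j\text{ read and not forcing})\le\Pr(t>u-1).
$$

The ratio $\Pr(t>u/2)/\Pr(t>u-1)$ is at least $1$ for $u\ge2$. For $1\le u\le2$, equations (5) and (6) bound it below by

$$
\frac{2}{\sqrt{2\pi}(1+1/\sigma)}\exp\!\Big[-\frac{u^2/4-(u-1)^2}{2\sigma^2}\Big]\ge\frac{\sigma\rho}3.
$$

Thus $\Pr(\text{unread})\ge2r\Pr(\text{read and not forcing})$. Averaging over the samples and using $r\le1/2$ proves claim 1.

The gate is identically $1$ if no group is selected, $1\le t\le B$, and $f_-$ is chosen. This has probability at least $\Pr(t>1)/(4K)$, proving claim 2. Finally,

$$
\mathbb E\,n^{1/4}\le m_0^{1/4}\Big(1+\sum_{k\ge1}2^{-k/2}\Big)\le4m_0^{1/4}.\qquad\blacksquare
$$

### 1.3 Shrinkage of the random formula

Draw these gates independently at all units. For every pattern, the resulting formula has the same output distribution as the noisy tree.

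The *cluster* of a unit $v$ consists of $v$ and the units reached from it by descending forcing edges. If one of its gates is identically $1$, then $v$ outputs $1$ on every pattern. We call such a cluster *saturated*. An *exit* is a read input of a cluster unit that lies outside the cluster. It may be a leaf or a unit.

Put $\Lambda=1$ at leaves. At a unit $v$, put $\Lambda_v=0$ if its cluster is saturated, and otherwise let $\Lambda_v$ be the sum of $\Lambda$ over its exits. Deleting unread inputs and substituting constants for saturated clusters leaves a formula for $v$ with at most $\Lambda_v$ leaves.

By (6), we can choose $C\ge1$ so that

$$
M:=e^{C/\sigma^2}\ge\frac{8Km_0^{1/4}}{H(1/\sigma)}.
$$

Set $c=r/(8\ln M)$. This has the form $c_0\sigma^3\rho$ and is at most $\min(1/8,\rho)$.

**Lemma S2.** *If the subtree of a unit $v$ has $S_v$ leaves, then $\mathbb E\Lambda_v\le2S_v^{1-c}$.*

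**Proof.** We use induction on height, and may assume $S_v>0$. Give a unit exit $e$ the mass $\mu_e=S_e$, and a leaf exit the mass $\mu_e=1/2$. Put

$$
Y=\frac1{S_v}\sum_e\mu_e\in[0,1].
$$

Let $n$ be the number of exits if the cluster is unsaturated, and $0$ otherwise.

First, $\mathbb EY\le1-r$. To see this, follow the path from $v$ to a fixed leaf. If all its edges are forcing, that leaf contributes $1/2\le1-r$ to the total mass. Otherwise, condition on the position of the first non-forcing edge. The gates on the path are independent, so by Lemma S1 this edge is unread with probability at least $r$. The leaf then contributes nothing, and it never contributes more than $1$.

Second, $\mathbb E\,n^{1/4}\le M$. Reveal the cluster's gates in breadth-first order, stopping at the first gate that is identically $1$. The identity of the next unit is determined by the gates already revealed, and its own gate is independent of them. By claim 2, the expected number revealed is at most $2K/H(1/\sigma)$. Claim 3 and subadditivity of $x^{1/4}$ give the bound.

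The gates in the exit subtrees are independent of the cluster's gates. Each exit therefore has conditional expectation $\mathbb E\Lambda_e\le2\mu_e^{1-c}$, by induction for units and directly for leaves. Concavity and Hölder's inequality give

$$
\frac{\mathbb E\Lambda_v}{2S_v^{1-c}}
\le\mathbb E\big[n^cY^{1-c}\big]
\le\big(\mathbb E\,n^{1/4}\big)^{4c}\big(\mathbb EY\big)^{1-4c}
\le e^{r/2}(1-r)^{1/2}\le1.
$$

The second inequality uses $Y^{(1-c)/(1-4c)}\le Y$. $\blacksquare$

### 1.4 Small formulas cannot fit random labels

**Proof of Theorem 1.** Suppose first that $\sigma^{-2}\le\sqrt{\ln N}$, so that $m_0\le N$ for large $N$. Except with probability $2/N$, no unit draws $k>2\log_2N$. Every gate then uses at most $N^5$ samples.

We count the functions that can result. Each of $f_\pm,e,e'$ is a function of two sample counts, specified by its type and three integer cutoffs. A gate (S.2) is a function of one count, with at most $m_k+2$ possibilities for each $k$. Each input is described by its multiplicity and by whether it belongs to the selected group. Substituted constants add two integer offsets. Hence a gate with $n$ remaining inputs belongs to a fixed family of at most $N^{C(n+1)}$ functions.

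In a formula with $\Lambda\ge1$ leaves, replace leafless subformulas by constants. Merge each chain of one-input gates into one of the four unary Boolean functions. There remain fewer than $2\Lambda$ leaves and branching gates. Counting shapes, leaf labels and gates shows that the function belongs to a class $\mathcal F_\Lambda$ with

$$
|\mathcal F_\Lambda|\le N^{C(\Lambda+1)}.
$$

This class depends only on $N,\sigma,B$ and $\Lambda$. Let $\mathcal F_0$ consist of the constants.

By Hoeffding's inequality, a fixed function matches more than a fraction $1/2+a$ of the labels with probability at most $e^{-2Pa^2}$. Take a union bound over all functions and all $\Lambda\ge0$. With probability at least $1-2/N$, every member of every $\mathcal F_\Lambda$ has error at least

$$
\frac12-C\sqrt{\frac{(\Lambda+1)\ln N}P}.
$$

On this event, take any tree and average over its random gates. Jensen's inequality and $\mathbb E\Lambda\le2(2N)^{1-c}$ give (3). The term $2/N$ accounts for the excluded draws.

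If $\sigma^{-2}>\sqrt{\ln N}$, then $N^c\le N^\rho\le2$ for large $N$. For each noise realization, the tree is a deterministic threshold tree with at most $3N$ nodes. By Sauer's lemma, a threshold gate with $n$ inputs produces at most $(P+1)^{n+1}$ dichotomies of $P$ points. Counting gates successively as in [7], and including shapes and leaf labels, gives at most $(NP)^{CN}$ dichotomies. Hoeffding's inequality, a union bound and averaging over the noise again give (3). $\blacksquare$

## 2. Construction of excitatory trees

Size now means the total number of nodes. Copies of a subtree use the same afferents and independent noise, unless stated otherwise.

Choose constants in the following order.

1. Let $\lambda$ be a power of two such that $\eta_0=e^{-\lambda}$ satisfies $\eta_0\le\eta/4$ and $6(\lambda+3)^2\eta_0\le1$.
2. Put $A=16\lambda^2/\eta_0$. Choose an integer $R\ge2$ with $\ln A/\ln R\le\delta/2$, and put $\zeta=1/(2R)$.
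3. Take an integer $D_0$ sufficiently large, and then $\sigma_0$ sufficiently small.

In this section, constants $C$ depend only on $\zeta$.

### 2.1 Gating a signal

Weights $(2/3,2/3)$ implement AND, and weights $(2/3,2/3,2/3)$ implement majority. Both have error at most $H(1/(3\sigma))\le\beta:=\rho^{1/3}$. Weights $(2,2)$ implement OR with error at most $H(1/\sigma)\le\rho^3$.

**Lemma S3.** *Let $\rho\le\gamma\le10^{-6}$. Let $G(x)$ be a depth-$d$ formula of two-input AND and OR gates, and let $s$ be the output of any subtree. By adding at most $C\gamma^{-2}2^{(1+\zeta)d}$ nodes, and using $s$ only once, we can compute $s\wedge G(x)$ with error at most $6\gamma\ln(1/\gamma)$ for every value of $s$ and $x$.*

**Proof.** *Computing $G$.* This step is von Neumann's construction [9]. Put $d_0=\lceil3/\zeta\rceil$ and $\tau=4^{-d_0}/24$, and take $\sigma_0$ so that $\beta\le\tau/2$.

Cut the formula into blocks of depth at most $d_0$. After each block, take the majority of three copies of the entire subtree. If the block's inputs have error at most $\tau$, the majority has error at most

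$$
3\big(2^{d_0}(\tau+\beta)\big)^2+\beta\le\tau.
$$

Each layer of blocks multiplies the size by at most $2^{d_0+3}$. The total size is at most $C2^{(1+\zeta)d}$.

A further majority round takes an error $q\le1/6$ to at most $3q^2+\beta\le q/2+\beta$. After $\lceil\frac13\log_2(1/\gamma)\rceil$ rounds, the error is at most $3\gamma^{1/3}$. Take the OR of four copies and call the result a *guard*. Its size is at most $C\gamma^{-1}2^{(1+\zeta)d}$. Its errors satisfy

$$
\Pr(\text{off}\mid G=1)\le81\gamma^{4/3}+3\rho^3\le\gamma,\qquad
\Pr(\text{on}\mid G=0)\le12\gamma^{1/3}+3\rho^3\le\tfrac12.
$$

*The chain.* Put

$$
z=\sqrt{\tfrac23\ln(1/\gamma)},\qquad u=1+\sigma z,\qquad
\ell=\Big\lceil\frac{2\ln(1/\gamma)}{H(z)}\Big\rceil.
$$

Since $\gamma\ge\rho$, we have $z\le1/(3\sigma)$. Thus $u\le4/3$ and $u/(2\sigma)\ge2z$. By (6),

$$
H(1/\sigma)\le H(u/(2\sigma))\le\gamma H(z).\tag{S.3}
$$

Also $\ell H(z)\le3\ln(1/\gamma)$ and $\ell\le C/\gamma$.

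Pass $s$ through a chain of $\ell$ units. Each receives its predecessor with weight $u$ and its own copy of the guard with weight $1-u/2$.

- If its guard is on, a unit fails to copy its predecessor with probability $H(u/(2\sigma))$.
- If its guard is off, it changes $1$ to $0$ with probability $H(z)$, and $0$ to $1$ with probability $H(1/\sigma)$.

When $G=1$, equation (S.3) bounds each unit's copying error by $2\gamma H(z)$. The total error is at most $6\gamma\ln(1/\gamma)$.

When $G=0$, each unit is silent with probability at least $H(z)/2$, conditionally on everything before it. An output of $1$ requires either that no unit is silent or that some unit changes $0$ to $1$. Its probability is at most

$$
(1-H(z)/2)^\ell+\ell\gamma H(z)\le\gamma+3\gamma\ln(1/\gamma)\le6\gamma\ln(1/\gamma).\qquad\blacksquare
$$

### 2.2 Routing patterns

Put $D_{\max}=\lfloor\rho^{-(1-\delta/2)}\rfloor$, and take $\sigma_0$ so that $D_{\max}\ge D_0$. For an integer $D\in[D_0,D_{\max}]$, let $b=2^D$.

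Given $b$ subtrees, assign to subtree $j$ a conjunction $T_j$ of $D-\log_2\lambda$ afferents, using disjoint afferents for different $j$. A pattern *opens* subtree $j$ if $T_j=1$. A uniform pattern opens the subtrees independently, each with probability $\lambda/b$.

**Lemma S4.** *By adding at most $2^{(1+2\zeta)D}$ nodes, we can compute the OR of the outputs of the open subtrees, with failure probability at most $\eta_0$ over the noise and a uniform pattern.*

**Proof.** Place the subtrees at the leaves of a complete binary tree of depth $D$, with OR units at its internal nodes. For each node $\nu$, including the leaves, let $G_\nu$ be the OR of the $T_j$ below it. Gate the output of $\nu$ by $G_\nu$, using Lemma S3 with $\gamma=D^{-1-\delta/2}$. The choice of $D_{\max}$ gives $\gamma\ge\rho$, and large $D_0$ gives $\gamma\le10^{-6}$.

At height $h$, the formula $G_\nu$ has depth at most $h+\lceil\log_2D\rceil$. The added size is therefore at most

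$$
C\sum_{h=0}^D2^{D-h}\gamma^{-2}(2^{h+1}D)^{1+\zeta}
\le CD^72^{(1+\zeta)D}\le2^{(1+2\zeta)D}.
$$

Suppose that $q$ subtrees are open. At most $qD$ internal nodes have $G_\nu=1$. The result is correct if the following components act correctly on the values they receive:

- the OR units at these nodes;
- the chains at their children;
- the chain at the root.

Any other failure is hidden behind a correctly closed chain. There are at most $3qD+1$ listed components. Since $\mathbb Eq=\lambda$, the failure probability is at most $6(3\lambda D+1)\gamma\ln(1/\gamma)$. This is at most $\eta_0$ for large $D_0$. $\blacksquare$

### 2.3 Storing the labels

Reserve $\lfloor N/2\rfloor$ afferents as a *pool*, and call the others *address afferents*. Put $n_0=\lfloor\frac12\log_2N\rfloor$. The pool is *good* if, for every set of at most $n_0$ patterns, some pool afferent agrees with the labels on that set. Since (4) implies $P\le N^2$, the pool fails to be good with probability at most

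$$
(P+1)^{n_0}\exp\big(-\lfloor N/2\rfloor2^{-n_0}\big)=o(1).
$$

Fix the labels and a good pool. The address activities remain independent fair bits.

Call $(n,S)$ *achievable* if the following holds. For any set $X$ of at most $n$ pattern indices and any block of $S$ address afferents, a tree of size at most $S$ can be built from that block and the pool. The tree may depend on the block's activities. For each index in $X$, its error probability over those activities and the noise is at most $\eta_0$.

One pool synapse shows that $(n_0,2^{D_0})$ is achievable.

**Lemma S5.** *Suppose that $(n,S)$ is achievable, with $n\ge1$. If $D_0\le D\le D_{\max}$ and $2^{2\zeta D}\le S$, then*

$$
n'=\lfloor\eta_02^Dn/\lambda^2\rfloor,\qquad S'=2^{D+3}S
$$

*form an achievable pair, and $n'/S'\ge n/(AS)$.*

**Proof.** Let $|X|\le n'$. Build the router of Lemma S4, using disjoint address afferents for its conjunctions and for each of its $b$ subtrees. Let $X_j$ consist of the patterns in $X$ that open subtree $j$. If $|X_j|\le n$, build subtree $j$ to store $X_j$. Otherwise call it *overloaded* and use any single synapse. The set $X_j$ is independent of the block assigned to subtree $j$.

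Fix a pattern in $X$. A wrong response requires one of four events.

1. The pattern opens no subtree. This has probability at most $e^{-\lambda}=\eta_0$.
2. It opens an overloaded subtree. For a given open subtree, at least $n$ other patterns must also open it. Markov's inequality bounds this probability by $n'\lambda/(bn)$. Summing over subtrees gives at most $\lambda^2n'/(bn)\le\eta_0$.
3. An open subtree that is not overloaded responds incorrectly. This has probability at most $\lambda\eta_0$.
4. The router fails. This has probability at most $\eta_0$.

Now make three such trees on disjoint address blocks and take their majority. With the pool and labels fixed, their errors are independent. For small $\sigma_0$ we have $\beta\le\eta_0/2$, so the final error is at most

$$
3(\lambda+3)^2\eta_0^2+\beta\le\eta_0.
$$

Each router adds at most $bS$ nodes and uses at most $bS$ address afferents. The total size and the number of address afferents are thus at most $6bS+1\le S'$. For large $D_0$, rounding reduces $n'$ by at most a factor of two, which gives the last claim. $\blacksquare$

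**Proof of Theorem 2.** Start from $(n_0,2^{D_0})$. Write $s=\log_2S$ and $s_*=\lfloor\log_2(N/2)\rfloor$. Repeatedly apply Lemma S5 with

$$
D=\min\{Rs,\ D_{\max},\ s_*-s-3\},
$$

stopping when this number is less than $D_0$. The condition $2^{2\zeta D}\le S$ holds because $D\le Rs$. At termination, $s_*-D_0-3<s\le s_*$.

A step with $D=Rs$ multiplies $s$ by at least $R$, so there are at most $\log_Rs_*$ such steps. There are at most $s_*/D_{\max}$ steps with $D=D_{\max}$, and at most one other step. Each loses at most a factor $A$ in $n/S$. The final pair therefore satisfies

$$
n\ge c_1N(\ln N)\,A^{-\log_Rs_*-s_*/D_{\max}}
\ge c_2N^{1-(\log_2A)/D_{\max}}(\ln N)^{1-\delta/2},
$$

where $c_1,c_2>0$ depend only on $\eta$ and $\delta$.

For small $\sigma_0$, we have $(\log_2A)/D_{\max}\le\rho^{1-\delta}$. Hence $n$ exceeds the right side of (4) for all $N\ge N_0$, with $N_0$ independent of $\sigma$.

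Take $X$ to contain all $P$ patterns. The tree has expected error at most $\eta_0\le\eta/4$. By Markov's inequality, its error is at most $\eta$ with probability at least $3/4$, given a good pool. The overall success probability is at least $1/2$ for large $N$. $\blacksquare$

## 3. The critical noise and the required inhibition

**Proof of Corollary 3.** Theorem 1 implies $P_{\mathrm c}\le CN^{1-c}\ln N$ for large $N$, where $C$ depends only on $B$ and $\eta$. For $I=0$ and small $\sigma$, we have $c=c_0\sigma^3\rho\ge\rho^{1+\delta}$. Together with Theorem 2, this gives

$$
N^{1-\rho^{1-\delta}}(\ln N)^{1-\delta}-1\le P_{\mathrm c}\le CN^{1-\rho^{1+\delta}}\ln N.\tag{S.4}
$$

Part (a) follows by taking logarithms.

For part (b), $\rho=(\ln N)^{-1/a^2}$. If $a<1$, then $\rho^{1-\delta}\ln N\to0$ for every sufficiently small $\delta$. Equation (S.4) then gives $P_{\mathrm c}=N(\ln N)^{1-o(1)}$. If $a>1$, choose $\delta$ with $1+\delta<a^2$. Then $\rho^{1+\delta}\ln N$ is a positive power of $\ln N$, so $P_{\mathrm c}/N\to0$.

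For part (c), $P_{\mathrm c}\ge\alpha N$ requires $c\ln N\le\ln\ln N+O(1)$. Substituting the value of $c$ gives

$$
\frac1{6\tilde\sigma^2}+3\ln\frac1{\tilde\sigma}\ge(1-o(1))\ln\ln N.
$$

Since $\tilde\sigma=\sigma/(1+I)$, this is the stated necessary condition.

Conversely, take the tree of Theorem 2 for noise $\sigma/(1+I)$. Multiply its weights by $1+I$, and give each unit a tonic inhibitory synapse of weight $-I$. At noise $\sigma$, this $(4,I)$-tree has the same output distribution as the original tree, and it has at most $N$ synapses. When $1+I=a\sigma\sqrt{6\ln\ln N}$ with $a>1$, part (b) shows that it stores more than $\alpha N$ patterns for large $N$. $\blacksquare$
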